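\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Encoding and Erasure Decoding of MDS Codes With Long Packets: Equal Optimal Cost, and Two Additions per Symbol at High Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of operations needed to protect a computation on $K$ servers against $s=K-q$ stragglers with a maximum distance separable (MDS) array code, for $q,s\ge2$. Cost is measured in two-input gates, with one circuit per erasure pattern, and is divided by the packet length. For unrestricted packet length, we prove that the optimal cost of encoding, over all alphabets and all gates, equals the optimal cost of decoding every erasure pattern of a binary code with XORs only. This cost lies between $K+q-2\sqrt K-2$ and $K+q+\frac98\min(q,s)$. As $K$ grows, it is therefore determined within a factor $11/8+o(1)$ at every rate, and asymptotically exactly when the rate tends to zero or one. At high rate the optimum is two XORs per data bit, whereas the best count previously reported for MDS codes is $\lfloor\log_2s\rfloor+1$. We also determine the price of shorter packets. When $\log K\ll\min(q,s)\ll K$ and the packet length is bounded by a suitable polynomial in $K$, the optimal cost of systematic encoding and of decoding is $(1+o(1))(2K+q)$, i.e., three XORs per data bit at high rate. For sufficiently tall matrices, the codes can be used in the coded computing scheme of Li \emph{et al.} with no loss in communication load or map phase delay.
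\end{abstract}

\section{Introduction}

Erasure codes allow a distributed computation to finish without its slowest servers. In \cite{Lee}, a matrix is stored on $K$ servers using a maximum distance separable (MDS) code, so that its product with a vector can be recovered from any $q$ of them. In \cite{Li}, this idea was combined with coded multicasting to trade computational delay for communication load. That tradeoff does not account for the work of encoding and decoding. In \cite{SGR}, Severinson, Graell i Amat, and Rosnes counted this work in additions and multiplications and found that it can dominate the delay. They reduced it with short MDS codes, and with Luby Transform codes, which need a reception overhead. Their results raise a basic question: how many operations does it take to tolerate $s=K-q$ stragglers with no overhead at all?

Several upper bounds are known. Reed--Solomon codes can be encoded and decoded with $O(K\log K)$ field operations \cite{Lin}. For fixed $s$ and growing $q$, the codes in \cite{YuRS,YuVariant} use $\lfloor\log_2s\rfloor+1$ XORs per data bit, which is reported in \cite{YuVariant} as the lowest known asymptotic count for MDS codes. Linear complexity is possible with a small overhead \cite{AlonLuby}, and sparse graphs with hidden variables approach the capacity of the random erasure channel at bounded cost \cite{PSU,Obata}. Codes based on shifts and additions \cite{SungGong,Das} have simple decoders, but they store more than the minimum and their cost per symbol grows with the code parameters.

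Less is known about the optimum. In \cite{Plank}, it was shown that the customary benchmark of $q-1$ XORs per parity symbol is not a lower bound. For scalar codes, an MDS encoder must have the connectivity of a superconcentrator \cite{Valiant}, which gives a lower bound of about $4q$ at rate $1/2$ \cite{LevValiant}. In \cite{YuanLi}, such connectivity was shown to be necessary for arbitrary gates and sufficient for encoding over large fields. Reconstruction is done there by inverting a matrix.

In this paper, we study the optimal number $\chi(K,q)$ of gates, divided by the packet length, when packets may be arbitrarily long. Let $q,s\ge2$ and $\mu=\min(q,s)$. We first prove that any MDS encoder, even a nonlinear one over a large alphabet, can be converted into a binary MDS code with longer packets that is \emph{decoded} from every set of $q$ packets at asymptotically the same cost, using XORs only (Theorem~\ref{th:equal}). We then prove (Theorem~\ref{th:value}) that
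\begin{equation}\label{eq:main}
K+q-2\min\Big\{\mu,\,1+\frac K\mu\Big\}\;\le\;\chi(K,q)\;\le\;K+q+\frac98\mu .
\end{equation}
Thus $\chi(K,q)/q\to2$ whenever $s/q\to0$, however fast $s$ grows. The packets needed for the upper bound are very long, and we show that this is unavoidable. If $\mu=o(K)$ and the packet length $\ell$ satisfies $\log(K\ell)=o(\mu)$, systematic encoding costs at least $(1-o(1))(2K+q)$. We match this bound with packets of polynomial length (Theorem~\ref{th:poly}). All constructions are existence results in the circuit model. At a fixed rate in $(0,1)$, the exact constant remains open.

\section{System Model and Preliminaries}

Throughout, $s=K-q$, $q,s\ge2$, and $\mu=\min(q,s)$. The letters $\Q$ and $\R$ denote subsets of $\{1,\dots,K\}$ of size $q$. Constants in $O(\cdot)$ are absolute, and $x^+=\max(x,0)$.

\subsection{Codes and Complexity}

\begin{definition}
A $(K,q)$ \emph{MDS array code} with packet length $\ell$ over a finite alphabet $\Sigma$, $|\Sigma|\ge2$, is a subset of $(\Sigma^\ell)^K$ whose projection onto the packets in $\Q$ is a bijection onto $\Sigma^{q\ell}$ for every $\Q$. The map from these packets to the other $s$ packets is the \emph{completion} from $\Q$.
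\end{definition}

A circuit is an acyclic network of gates with unrestricted fan-out. Each gate computes an arbitrary function $\Sigma^2\to\Sigma$. Inputs and gates are called nodes, and any node may be designated as an output. An \emph{encoder} is a circuit computing a bijection from $\Sigma^{q\ell}$ to the code. It is \emph{systematic} if its inputs are $q$ of the packets. Systematic encoding and erasure decoding are both instances of completion.

\begin{definition}
The complexity $\chi(K,q)$ is the infimum of $g/\ell$ over all binary linear $(K,q)$ MDS array codes, of any packet length $\ell$, for which every completion has a circuit with at most $g$ XOR gates.
\end{definition}

The circuit may depend on $\Q$, and we do not charge for finding it. A binary linear code acts on symbols of any field of characteristic $2$, each XOR becoming one field addition.

\subsection{Distributed Computing Model}

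We use the model of \cite{Li,SGR}. An $m\times n$ matrix over a field of characteristic $2$ is multiplied by $N$ vectors. Its rows are encoded into $Km/q$ coded rows, which are divided into $\binom K{\eta q}$ equal batches, one for each set of $\eta q$ servers. Each server thus stores $\eta m$ rows. The map phase ends when $q$ servers have multiplied their rows by all vectors. In the shuffle phase, each of them obtains the products of some further whole batches with its $N/q$ assigned vectors through coded multicasts. Unicasts then bring the number of products per vector up to $m$, if needed. The reduce phase decodes the output vectors.

\subsection{Previously Established Results}

Besides the theorems of Menger and Schwartz--Zippel, we use four results.

\subsubsection{Transposition \cite[Ch.~13]{BCS}}
If a binary $a\times a'$ matrix without zero rows or columns has a circuit with $g$ XORs, its transpose has one with $g+a-a'$ XORs. The dual of a binary linear $(K,q)$ MDS array code is a $(K,s)$ MDS array code, and its completion matrices are the transposes of the original ones. These have no zero rows or columns, since their $\ell\times\ell$ blocks are invertible. Passing to the dual thus changes the XOR count by $(s-q)\ell$, and
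\begin{equation}\label{eq:dual}
\chi(K,q)-q=\chi(K,s)-s .
\end{equation}

\subsubsection{Matchings in random graphs \cite{BLS}}
Consider bipartite configuration models of growing size in which all right vertices have degree $3$. Suppose that the empirical law of the left degrees converges, together with its mean, to a law with generating function $\Lambda$ and mean $3$. The bipartite formula of \cite{BLS} shows that the fraction of left vertices missed by a maximum matching converges in probability to
\begin{equation}\label{eq:bls}
\max_{0\le y\le1}\big\{\Lambda(y)-\psi(y)\big\},\qquad \psi(y)=3y-2+2(1-y)^{3/2}.
\end{equation}

\subsubsection{Superconcentrators \cite{Valiant}}
For every $a$ there is an acyclic digraph with $a$ inputs, $a$ outputs, and $O(a)$ vertices and arcs, in which any $j$ inputs are joined to any $j$ outputs by $j$ vertex-disjoint paths.

\subsubsection{Field arithmetic}
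For $\lambda=2\cdot3^j$, the trinomial $z^\lambda+z^{\lambda/2}+1$ is irreducible over $\F_2$ \cite{vanLint}. In the resulting field, multiplication by a fixed element takes $O(\lambda\log^2\lambda)$ XORs \cite{Schonhage}. Multiplication by $z^w$ with $w\le\lambda/2$ takes at most $w$ XORs.

\section{Template-Based Coding}

In this section, we reduce the design of MDS codes to a problem about matchings.

\begin{definition}
A \emph{template} of width $b$ is a bipartite graph between a set $\U$ of checks and a set $\V$ of variables, with $K$ disjoint groups of $b$ \emph{coded} variables. The other variables are \emph{hidden}. For every $\Q$, some matching must cover all checks and avoid the groups in $\Q$. The \emph{cost} and the \emph{slack} of the template are
\[
g=\sum_{u\in\U}(\deg u-2)^+\qquad\text{and}\qquad \Delta=|\V|-|\U|-qb\ge0 .
\]
\end{definition}

\subsection{Shifted Equations}

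Give each edge $uv$ an integer weight $w_{uv}$, and replace each variable $v$ by a sequence of symbols $x_{v,t}$. Equation $(u,t)$ prescribes the value of
\begin{equation}\label{eq:shift}
\sum_{v\sim u}x_{v,\,t-w_{uv}} .
\end{equation}
For a matching $M$ that covers the checks, the \emph{pivot} of this equation is its term with $v=M(u)$. Distinct equations have distinct pivots. The next lemma is a general form of zigzag decoding \cite{SungGong,Das}.

\begin{lemma}\label{le:zigzag}
Suppose that $M$ is the unique minimum-weight perfect matching between $\U$ and $M(\U)$. Then any finite set of equations can be ordered so that none contains the pivot of a later one.
\end{lemma}
\begin{IEEEproof}
If $(u,t)$ contains the pivot of another equation $(u',t')$, then $u\ne u'$ and
\[
t-t'=w_{uM(u')}-w_{u'M(u')} .
\]
A cycle of such dependencies gives a closed walk on the checks along which the right-hand sides sum to zero. The walk decomposes into simple cycles. On a simple cycle, the sum is the change in weight when each $u$ is reassigned to $M(u')$. This change is positive, a contradiction.
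\end{IEEEproof}

\begin{example}[$K=4$, $q=2$, $b=1$]
The checks $\{1,2,3\}$ and $\{1,2,4\}$ form a template of cost $2$. Suitable shifts give $x_{3,t}=x_{1,t}+x_{2,t}$ and $x_{4,t}=x_{1,t}+x_{2,t-1}$. From packets $3$ and $4$ we recover $x_{1,1},x_{2,1},x_{1,2},\dots$ with one addition each, provided that the starting value $x_{2,0}$ is known.
\end{example}

\subsection{Lossless Termination}

The starting values, which we call \emph{seeds}, depend on $\Q$. Storing them separately would create overhead, and solving for them would require a second pass over the data. We avoid both with a small auxiliary code, from which each $\Q$ reads off exactly its own seeds.

\begin{proposition}\label{pr:template}
There is a number $c_K$, depending only on $K$, such that every template satisfies $\chi(K,q)\le(g+c_K\Delta)/b$.
\end{proposition}
\begin{IEEEproof}
Let $\F=\F_{2^K}$. Take distinct powers of two as edge weights, let $W$ be the largest, and let $\tau>W$. Introduce symbols $x_{v,t}\in\F$ for $v\in\V$ and $1\le t\le\tau$, and require \eqref{eq:shift} to vanish for all $u\in\U$ and $W<t\le\tau$.

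Fix $\Q$. Among the matchings that cover the checks and avoid the groups in $\Q$, exactly one has minimum weight. By Lemma~\ref{le:zigzag}, the symbols that are not pivots can be chosen freely, and the pivots are then computed with at most $g\tau$ additions. The free symbols are the $qb\tau$ symbols of the groups in $\Q$ and
\[
J=|\V|\tau-|\U|(\tau-W)-qb\tau=\Delta\tau+|\U|W
\]
others. The latter are the seeds of $\Q$, and we list them as $y_{\Q,1},\dots,y_{\Q,J}$.

Choose distinct $\alpha_1,\dots,\alpha_K\in\F$ and let $P_\Q(z)=\prod_{i\in\Q}(z-\alpha_i)$. For each $\R$, choose a linear functional on polynomials,
\[
\varphi_\R(f)=\sum_{i\in\R}\gamma_{\R,i}f(\alpha_i),
\]
such that $\varphi_\R(P_\Q)\ne0$ for all $\Q\ne\R$. This is possible because each $\Q\ne\R$ excludes one proper hyperplane of coefficient vectors, and there are fewer than $|\F|$ sets $\Q$. Note that $\varphi_\Q(P_\Q)=0$.

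For all $\R$ and $1\le j\le J$, introduce a polynomial $f_{\R,j}$ of degree at most $q$, subject to
\begin{equation}\label{eq:switch}
\varphi_\R(f_{\R,j})=y_{\R,j}\quad\text{for all }\R,j,
\qquad\quad
\sum_\R[z^q]f_{\R,j}=0\quad\text{for all }j,
\end{equation}
where $[z^q]f$ is the coefficient of $z^q$. Packet $i$ consists of the symbols $x_{v,t}$ with $v$ in group $i$ and of all values $f_{\R,j}(\alpha_i)$.

Assign arbitrary contents to the packets in $\Q$. This fixes each $f_{\R,j}$ up to adding a scalar multiple of $P_\Q$. The constraints then have exactly one solution, which is found as follows.
\begin{enumerate}
\item Compute $y_{\Q,j}=\varphi_\Q(f_{\Q,j})$. This uses only known values.
\item Compute the pivots. All $x_{v,t}$, and thus all $y_{\R,j}$, are now known.
\item For $\R\ne\Q$, determine $f_{\R,j}$ from the first equation in \eqref{eq:switch}, using $\varphi_\R(P_\Q)\ne0$.
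\item Determine $f_{\Q,j}$ from the second equation in \eqref{eq:switch}. This does not affect step 1), since $\varphi_\Q(P_\Q)=0$.
\end{enumerate}
Hence the code is MDS. As a binary code, it has packet length at least $Kb\tau$. Step 2) takes at most $Kg\tau$ XORs. The other steps and the evaluation of the polynomials are carried out separately for each $j$, and take at most $Kc_KJ$ XORs in total for a suitable $c_K$. Letting $\tau\to\infty$ gives the claim.
\end{IEEEproof}

\subsection{Equivalence of Encoding and Decoding}

\begin{theorem}\label{th:equal}
For $q,s\ge2$, the following three quantities are equal.
\begin{enumerate}
\item The complexity $\chi(K,q)$.
\item The infimum of $g/\ell$ over all encoders with $g$ gates, systematic or not, of $(K,q)$ MDS array codes with any packet length $\ell$ over any finite alphabet.
\item The infimum of $g/b$ over all templates of slack zero.
\end{enumerate}
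\end{theorem}
\begin{IEEEproof}
A completion circuit is an encoder, so the first quantity is at least the second. The third is at least the first by Proposition~\ref{pr:template}. It remains to convert an encoder into a template, which we do with the cut argument of \cite{Valiant,YuanLi}.

Take the nodes as variables. For each gate, take a check adjacent to the gate and its operands. The $K\ell$ code symbols are carried by distinct nodes, since any two of them belong to some $q$ packets and so take all pairs of values. These nodes form the groups. The width is $\ell$, the slack is zero, and the cost is at most the number of gates.

Fix $\Q$. The values on any vertex cut between the inputs and the nodes of $\Q$ determine the packets in $\Q$, so the cut has at least $q\ell$ nodes. By Menger's theorem, $q\ell$ vertex-disjoint paths, possibly of length zero, join the inputs to the nodes of $\Q$. Match the check of a gate on a path to its predecessor on that path, and the check of any other gate to the gate itself. The unmatched variables are the ends of the paths, which are exactly the nodes of $\Q$.
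\end{IEEEproof}

\section{Performance of Template-Based Coding}

We now construct cheap templates and prove that no encoder is much cheaper.

\subsection{Upper Bound}

The template is drawn from an irregular ensemble of MacKay--Neal type \cite{MacKay,Obata}.

\begin{proposition}\label{pr:upper}
$\chi(K,q)\le2K+s/8$.
\end{proposition}
\begin{IEEEproof}
Fix $K$ and $q$, and let $b\to\infty$ through multiples of $8$. Take $25sb/8$ checks and $17sb/8$ hidden variables, so that $|\V|-|\U|=qb$. Join each of the $Kb$ coded variables to two independent uniformly random checks. Give three sockets to a fraction $1/25$ of the checks, two sockets to the other checks, and three sockets to every hidden variable. Each side has $51sb/8$ sockets. Join them by a uniformly random bijection, and merge parallel edges. The cost is at most $2Kb+sb/8$.

It suffices to show that, for each $\Q$, with high probability some matching avoids the groups in $\Q$ and misses only $o(b)$ checks. Indeed, the number of sets $\Q$ is fixed. Deleting every check missed by one of these matchings leaves a template of slack $o(b)$, and Proposition~\ref{pr:template} applies.

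View the $sb$ coded variables outside $\Q$ as edges between checks. They form a random graph of mean degree $16/25<1$. With high probability, all but $o(b)$ checks lie in tree components, and the number of components is $17sb/8+o(b)$. The component of a random check converges to a Poisson branching process of mean $16/25$. If one check of a tree is matched to a hidden variable, then the other checks can be matched to the edges of the tree, by rooting it at that check. It is therefore enough to match almost all components to hidden variables.

Contracting the components gives a bipartite configuration model. Let $X\ge2$ have the limiting law of the number of sockets in a uniformly chosen component, and write $\Lambda(y)=\sum_j\Lambda_jy^j$ for its generating function. The number of sockets of a check has mean $51/25$ and second moment $21/5$, and its component contains on average $16/9$ other checks. Hence
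\[
\E X=3,\qquad
\operatorname{Var}X=\frac{25}{17}\Big(\frac{21}5+\frac{16}9\Big(\frac{51}{25}\Big)^2\Big)-9<8.06 .
\]
Per check, there are $\mathrm e^{-16/25}$ components with one check and $\frac8{25}\mathrm e^{-32/25}$ components with two. Thus
\[
\Lambda_2=\tfrac{24}{17}\mathrm e^{-16/25}<0.7445,\qquad
\Lambda_3=\tfrac1{17}\mathrm e^{-16/25}<0.0311,\qquad
\Lambda_4=\tfrac8{17}\big(\tfrac{24}{25}\big)^2\mathrm e^{-32/25}<0.1206 .
\]

By \eqref{eq:bls}, we must show that $\Lambda\le\psi$ on $[0,1]$. The coefficients of $y^j$ in $\Lambda(y)/(1-y)^2$ and $\psi(y)/(1-y)^2$ are $j-2+\xi_j$ and $j-2+\beta_j$, respectively, where
\[
\xi_j=\E(X-j-1)^+,\qquad \beta_j=2\binom{2j}j4^{-j}.
\]
It suffices to check that $\xi_j\le\beta_j$ for all $j\ge0$. Equality holds for $j=0,1$. Next,
\[
\xi_2=\Lambda_2<\tfrac34=\beta_2,\qquad
\xi_3=2\Lambda_2+\Lambda_3-1<\tfrac58=\beta_3 .
\]
Both sequences are nonincreasing, so the cases $4\le j\le7$ follow from
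\[
\xi_4=3\Lambda_2+2\Lambda_3+\Lambda_4-2<0.417<\tfrac{429}{1024}=\beta_7 .
\]
For $j\ge8$, the inequality $(x-t)^+\le x^2/(4t)$, valid for $t>0$, gives
\[
\xi_j\le\frac{8.06}{4(j-2)}\le\frac1{\sqrt j}\le\beta_j .
\]
Hence the maximum in \eqref{eq:bls} is zero.
\end{IEEEproof}

\subsection{Lower Bound}\label{sec:lower}

We represent a systematic encoder by a normal graph \cite{Forney} and use its perfect orientations, in the sense of \cite{Postnikov}. Delete all gates on which no output depends, and let $g$ gates remain. Create a \emph{terminal} of degree one for each input and each parity output. If the value of a node is used $f$ times, distribute it through a binary tree of $f-1$ \emph{copy vertices}. Gates and copy vertices now have degree three. There are $2g+s\ell$ uses and $g+q\ell$ nodes, so the number of copy vertices is
\begin{equation}\label{eq:copies}
g^*=g+(s-q)\ell .
\end{equation}

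In a \emph{$\Q$-orientation} of this network, the terminals of the packets in $\Q$ are sources, the other terminals are sinks, every gate has exactly one outgoing edge, and every copy vertex has exactly one incoming edge. The encoder itself gives an acyclic orientation of this kind.

A $\Q$-orientation exists for every $\Q$. To see this, fix the inputs that belong to $\Q$. The parity outputs in $\Q$ are then a bijective function of the remaining inputs. Each edge carries one symbol, so by Menger's theorem these two sets of terminals are fully linked by edge-disjoint directed paths. Reversing the paths gives a $\Q$-orientation.

We use only the existence of these orientations, one of which is acyclic. Reversing all edges and exchanging the roles of gates and copy vertices gives a \emph{dual network} with the same properties. It has $g^*$ gates and has $s$ in place of $q$.

\begin{lemma}\label{le:flow}
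No path whose interior consists of copy vertices joins two terminals. If $a$ terminals are adjacent to copy vertices, then
\[
g\ge\frac{q-1}{q+1}(K\ell+a).
\]
\end{lemma}
\begin{IEEEproof}
A \emph{dart} is an edge with a direction. We define derivations of darts recursively.
\begin{itemize}
\item A dart leaving a terminal has a derivation of size $1$.
\item A derivation of a dart entering a copy vertex gives one of the same size for each dart leaving along another edge.
\item Derivations of two darts entering a gate give one for the dart leaving along the third edge, and the sizes add.
\end{itemize}
Let $\omega(d)$ be the least size of a derivation of $d$, or $\infty$ if there is none. If all terminals used in a derivation belong to $\Q$, then by induction $d$ occurs in every $\Q$-orientation. Any $q$ terminals belong to some $\Q$. Hence opposite darts $d$ and $\bar d$ satisfy
\begin{equation}\label{eq:opposite}
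\omega(d)+\omega(\bar d)\ge q+1 .
\end{equation}
Since $q\ge2$, this proves the first claim.

Send a flow of value $(1-2\omega(d)/(q+1))^+$ along every dart $d$. By \eqref{eq:opposite}, a terminal receives nothing, and it sends $(q-1)/(q+1)$. At any other vertex, let $x_1\le x_2\le x_3$ be the values of $2\omega/(q+1)$ on the entering darts.

At a copy vertex, \eqref{eq:opposite} gives $x_1+x_2\ge2$. The inflow is thus $(1-x_1)^+$, and the outflow is twice that. The net outflow is nonnegative, and it equals $(q-1)/(q+1)$ at each of the $a$ copy vertices adjacent to a terminal.

At a gate, \eqref{eq:opposite} gives $x_1+x_2+x_3\ge2$. If $x_3<1$, the inflow is $3-x_1-x_2-x_3\le1$. Otherwise, it is
\[
(1-x_1)^++(1-x_2)^+\le1+(1-x_1-x_2)^+,
\]
and the last term leaves along the third edge. Each gate thus absorbs at most one unit. The net outflows of all vertices sum to zero, which gives the bound.
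\end{IEEEproof}

\begin{theorem}\label{th:value}
The bounds \eqref{eq:main} hold for all $q,s\ge2$. In particular, $\chi(K,q)=(1+o(1))(K+q)$ if $\mu=o(K)$, and the ratio of the two bounds is at most $11/8+o(1)$ as $K\to\infty$, uniformly in $q$.
\end{theorem}
\begin{IEEEproof}
Proposition~\ref{pr:upper} states that $\chi(K,q)-q\le K+9s/8$. The upper bound follows from \eqref{eq:dual}.

For the lower bound, consider any systematic encoder. Walk backward from a sink terminal through copy vertices. By the first claim of Lemma~\ref{le:flow}, the walk ends at a gate, and distinct sinks give distinct gates. We call these the \emph{output gates}. Thus $g\ge s\ell$ and, dually, $g^*\ge q\ell$. With \eqref{eq:copies}, this gives $g/\ell\ge K+q-2\mu$.

If $a\ge q\ell$, Lemma~\ref{le:flow} gives $g/\ell\ge K+q-2-2K/q$. Otherwise, $K\ell-a\ge s\ell$ terminals are adjacent to copy vertices in the dual network. Then $g^*/\ell\ge K+s-2-2K/s$, and so $g/\ell\ge K+q-2-2K/s$. This proves \eqref{eq:main}. The remaining claims follow from $\min\{\mu,1+K/\mu\}\le1+\sqrt K$ and $K+q\ge3\mu$.
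\end{IEEEproof}

By Theorem~\ref{th:equal}, the lower bound applies to every encoder, including nonsystematic and nonlinear ones. It is exact when $\mu=2$. Indeed, with gates of the form $\alpha x+\beta y$, a scalar MDS code is encoded by $s(q-1)$ gates, which equals $K+q-4$ in this case.

\subsection{Communication Load and Computational Complexity}

\begin{corollary}\label{co:scheme}
Let $q,s\ge2$, let $\eta q$ be a positive integer with $\eta\le1$, and let $c>(K+q+9\mu/8)/q$. There is an integer $m_0$ such that, whenever $m_0$ divides $m$, some storage design has the map phase delay and communication load of the scheme in \cite{Li}, and uses at most $cmn$ additions to compute the coded matrix and $cmN$ additions in the reduce phase. Neither step uses multiplications.

Conversely, if $\eta q=1$ and any $q$ servers suffice for all input vectors, then every circuit computing the stored data has at least $\chi(K,q)mn/q$ two-input gates.
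\end{corollary}
\begin{IEEEproof}
Let $B=\binom K{\eta q}$. Theorem~\ref{th:value} gives a $(KB,qB)$ code whose completions cost at most $c$ additions per source symbol. Interleave copies of it to obtain packets of $m/(qB)$ rows, encode each column systematically, and put $K$ packets in each batch. The storage pattern and the multicasts of \cite{Li} are unchanged and involve whole batches. Any $q$ servers hold at least $m$ distinct coded rows, and so at least $qB$ packets. The unicasts can therefore be chosen as whole packets without changing their total size. Each output vector is then obtained by one completion.

For the converse, the $mn/q$ field elements stored at each server form the packets of a $(K,q)$ MDS array code. Apply Theorem~\ref{th:equal}.
\end{IEEEproof}

\section{Packets of Polynomial Length}

At high and low rates, and provided that $\log K=o(\mu)$, a polynomial bound on the packet length costs one more gate per coded symbol.

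\begin{theorem}\label{th:poly}
Let $q,s\ge2$.
\begin{enumerate}
\item If $\mu\ge18$, every systematic encoder with $g$ gates and packet length $\ell$, over any finite alphabet, satisfies
\[
g\ge(K+q-2\mu)\ell+\big((K-\mu)\ell\big)^{1-17/\mu}-1 .
\]
In particular, $g\ge(1-o(1))(2K+q)\ell$ if $\mu=o(K)$ and $\log(K\ell)=o(\mu)$.
\item There is a binary linear $(K,q)$ MDS array code with $\ell=O(K^{17})$ for which every completion takes at most $(2K+q+O(\mu))\ell$ XORs.
\end{enumerate}
The two bounds agree asymptotically when $\mu=o(K)$ and $\log K=o(\mu)$.
\end{theorem}

The rest of this section contains the proof.

\subsection{Lower Bound}

Consider the network of Section~\ref{sec:lower}. By duality and \eqref{eq:copies}, we may assume that $\mu=q$. A \emph{wire} is a maximal set of edges connected through copy vertices. In the acyclic orientation, each wire is a tree rooted at a gate or a source, so there are $g+q\ell$ wires. By Lemma~\ref{le:flow}, each wire meets at most one terminal. Hence $g-s\ell$ wires meet none, and we call these hidden.

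A wire with $j$ copy vertices has $2j+1$ edges. In a $\Q$-orientation, $2j$ of them leave copy vertices, so exactly one leaves a gate or a terminal. Distinct gates therefore point into distinct wires, none of which meets a terminal of $\Q$.

Form a multigraph on $h=g-s\ell+1$ vertices, one for each hidden wire and one for all other wires together. Each of the $s\ell$ output gates gives an edge between its two operand wires. Any $j\le q/3$ output gates touch at most $q$ wires with terminals, and these terminals belong to some $\Q$. In a $\Q$-orientation, these gates point into $j$ distinct hidden wires. Thus any $j\le q/3$ edges span at least $j$ vertices.

Let $R=\lfloor(q-6)/12\rfloor\ge1$. A ball of radius at most $R$ contains no more edges than vertices. Otherwise, two edges outside a breadth-first tree, with the tree paths to their ends, would form a subgraph with at most $4R+2\le q/3$ edges and with fewer vertices than edges.

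Let $B_i$ be the ball of radius $i$ around any vertex. For some $0\le i<R$ we have $|B_{i+1}|\le h^{1/R}|B_i|$. Deleting $B_i$ then removes at most $h^{1/R}|B_i|$ edges. Repeating this in the remaining graph shows that $s\ell\le h^{1+1/R}$. Since $R+1\ge(q-5)/12\ge q/17$, we get $h\ge(s\ell)^{1-17/q}$. This proves part 1).

\subsection{Code Design}

For part 2), by transposition it suffices to assume $s\le q$ and to achieve $(3q+O(s))\ell$ XORs. Let $b=K^3$.

\begin{lemma}\label{le:hash}
The following binary matrices exist.
\begin{enumerate}
\item A matrix $\bm H$ with $192sb$ rows, $K$ groups of $b$ columns, and three ones per column, such that the columns of any $s$ groups contain an $sb\times sb$ submatrix that is unit triangular up to permutations.
\item For each $\nu\ge K^3$, a matrix $\bm G$ with $\rho=128K\lceil\nu^{1/8}\rceil$ rows, $\nu$ columns, and $32$ ones per column, in which any $K$ columns are linearly independent.
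\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Split the rows into $d$ parts of size $v$, and let each column choose one uniformly random row in each part. Call a set of $j\le v$ columns bad if no row is chosen by exactly one of them. In each part, at least $j/2$ columns of a bad set repeat an earlier choice. A given set is thus bad with probability at most $(2^j(j/v)^{j/2})^d=(4j/v)^{dj/2}$. A set without nonempty bad subsets can be peeled into triangular form.

For $\bm H$, take $d=3$ and $v=64sb$, and write $j'=\min(j,s)$. The expected number of nonempty bad sets contained in $s$ groups is at most
\[
\sum_{j=1}^{sb}K^{j'}\Big(\frac{\mathrm esb}j\Big)^j\Big(\frac j{16sb}\Big)^{3j/2}
=\sum_{j=1}^{sb}\Big(\frac{\mathrm e}{16}\Big)^jK^{j'}\Big(\frac j{16sb}\Big)^{j/2}.
\]
The last factor decreases in $j$, so it is at most $(16b)^{-j'/2}\le K^{-j'}$. The sum is therefore less than one. For $\bm G$, take $d=32$ and $v=4K\lceil\nu^{1/8}\rceil$. The expected number of nonempty bad sets of size at most $K$ is at most $\sum_{j\ge1}\nu^j\nu^{-2j}<1$.
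\end{IEEEproof}

Take a linear-size superconcentrator whose inputs are the rows of $\bm H$, and fix a set $\mathcal O$ of $sb$ outputs. Number its vertices $1,\dots,\nu$, where $K^3\le\nu=O(sb)$. These vertices are the checks. The columns of $\bm H$ are the coded variables. For each vertex $u\notin\mathcal O$, add a hidden variable adjacent to $u$ and its out-neighbors.

For every $\Q$, removing the groups in $\Q$ leaves a graph with a perfect matching. First match the $sb$ remaining coded variables to inputs by Lemma~\ref{le:hash}, and join these inputs to $\mathcal O$ by disjoint paths. Then match the hidden variable of a vertex on a path to the next vertex, and every other hidden variable to its own vertex. The number of edges of this graph is $E=O(\nu)$ and does not depend on $\Q$.

Let $W=4E$, and give every edge a weight in $\{1,\dots,W\}$. Let $\bm A_\Q$ be the $\nu\times\nu$ matrix of the graph for $\Q$, with entries $z^{w_{uv}}$ on the edges. The next lemma is a variant of the isolation lemma \cite{MVV} that holds for all $\Q$ at once.

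\begin{lemma}\label{le:isolate}
The weights can be chosen so that, for every $\Q$, deleting fewer than $K$ rows and equally many columns of $\bm A_\Q$ leaves a matrix $\bm A'_\Q$ whose graph has a unique minimum-weight perfect matching.
\end{lemma}
\begin{IEEEproof}
Choose the weights independently and uniformly, and fix $\Q$. Suppose that the indicator vectors of the minimum-weight perfect matchings have affine dimension at least $K$. Then their restrictions to some set $F$ of $K$ edges affinely span $\mathbb R^F$.

Fix $F$ and the weights outside $F$. For each $\bm x\in\{0,1\}^F$ that is the restriction of a perfect matching, let $\gamma(\bm x)$ be the least weight of such a matching outside $F$. The minimizers of $\gamma(\bm x)+\bm w_F\cdot\bm x$ define a lower face of the convex hull of the points $(\bm x,\gamma(\bm x))$. If they affinely span $\mathbb R^F$, this face has dimension $K$ and determines $\bm w_F$. Such faces project to lattice polytopes in the unit cube with disjoint interiors and volume at least $1/K!$. There are thus at most $K!$ such vectors $\bm w_F$.

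The affine dimension is therefore at least $K$ with probability at most $\binom EKK!\,W^{-K}\le4^{-K}$. By a union bound, we can fix weights for which it is less than $K$ for every $\Q$.

For a given $\Q$, the minimum-weight matchings are now distinguished by their restrictions to some set of fewer than $K$ edges. Pick one such matching $M$, and delete the checks incident to these edges together with their partners in $M$. A minimum-weight perfect matching of the remaining graph extends, by the deleted edges of $M$, to a minimum-weight matching with the same restriction as $M$. It must therefore agree with $M$.
\end{IEEEproof}

Let $\kappa=\nu W+1$, and let $\lambda$ be the least integer of the form $2\cdot3^j$ with
\[
\lambda\ge\max\{2\kappa(\rho\nu+1),\;\nu W^2\}.
\]
We work in the field $\LL=\F_2[z]/(z^\lambda+z^{\lambda/2}+1)$. The determinant of $\bm A'_\Q$ is a nonzero polynomial of degree at most $\nu W$, so $\bm A'_\Q$ is invertible over both $\F_2(z)$ and $\LL$. Hence $\bm A_\Q$ has corank less than $K$.

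We remove this corank by a perturbation that involves no coded variables. Let $\bm V=\bm G\operatorname{diag}(z^\kappa,z^{2\kappa},\dots,z^{\nu\kappa})$. Let $\tilde{\bm V}$ have column $u$ of $\bm V$ at the hidden variable of vertex $u$, and zero columns at the coded variables.

\begin{lemma}\label{le:patch}
There is a matrix $\bm X\in\LL^{\rho\times\rho}$ such that $\bm A_\Q+\bm V^{\mathsf T}\bm X\tilde{\bm V}$ is invertible for every $\Q$.
\end{lemma}
\begin{IEEEproof}
We first show that $\bm A_\Q$ stacked on $\tilde{\bm V}$ has full column rank. Replace $z^\kappa$ in $\tilde{\bm V}$ by an indeterminate $t$. Take a basis of the kernel of $\bm A_\Q$ over $\F_2(z)$, of size $c<K$, and let the columns of $\bm Z$ be its restriction to the hidden variables. The coded columns of $\bm A_\Q$ are independent by Lemma~\ref{le:hash}, so $\bm Z$ has rank $c$.

Among the sets of $c$ independent rows of $\bm Z$, a unique set $S$ has the least sum of indices, because a matroid with distinct weights has a unique minimum-weight basis. Choose $c$ rows of $\bm G$ that are independent on the columns $S$. By the Cauchy--Binet formula, the corresponding minor of $\tilde{\bm V}$ applied to the kernel basis has a nonzero coefficient at $t^{\sum_{u\in S}u}$. The stacked matrix thus has a nonzero $\nu\times\nu$ minor in $\F_2[z,t]$.

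This minor has degree less than $\kappa$ in $z$ and at most $\rho\nu$ in $t$. Setting $t=z^\kappa$ gives a nonzero polynomial of degree less than $\lambda$, which is nonzero in $\LL$. Hence $\tilde{\bm V}$ is injective on the kernel of $\bm A_\Q$ over $\LL$. The same argument for $\bm A_\Q^{\mathsf T}$ and $\bm V$ shows that $\bm V^{\mathsf T}$ maps onto the cokernel of $\bm A_\Q$.

For some $\bm X_0$, the matrix $\bm V^{\mathsf T}\bm X_0\tilde{\bm V}$ therefore induces an isomorphism from the kernel to the cokernel. In bases where $\bm A_\Q=\operatorname{diag}(\bm I,\bm 0)$, we see that $\det(\bm A_\Q+\theta\bm V^{\mathsf T}\bm X_0\tilde{\bm V})$ has a nonzero coefficient at the power of $\theta$ equal to the corank. Thus $\det(\bm A_\Q+\bm V^{\mathsf T}\bm X\tilde{\bm V})$ is a nonzero polynomial in the entries of $\bm X$. The product of these polynomials over all $\Q$ has degree at most $\nu2^K<|\LL|$, so it is nonzero at some $\bm X$.
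\end{IEEEproof}

To define the code, assign an element of $\LL$ to every variable. Impose the $\nu$ homogeneous equations given by the matrix $(z^{w_{uv}})$ of the whole graph plus $\bm V^{\mathsf T}\bm X\tilde{\bm V}$. Packet $i$ consists of the values in group $i$. By Lemma~\ref{le:patch}, the code is MDS. Since $\nu,W=O(K^4)$ and $\rho=O(K^{3/2})$, its binary packet length is $\ell=b\lambda=O(K^{17})$.

\subsection{Inactivation Decoding}

We use the following standard fact. Suppose that a matrix $\bm M$ and its submatrix $\bm M'$, obtained by deleting $D$ rows and $D$ columns, are both invertible. Write $\bm M=\left[\begin{smallmatrix}\bm M'&\bm P\\ \bm Q&\bm R\end{smallmatrix}\right]$. The solution of $\bm M\bm x=\bm y$ is
\begin{equation}\label{eq:schur}
\bm x_2=(\bm R-\bm Q\bm M'^{-1}\bm P)^{-1}(\bm y_2-\bm Q\bm M'^{-1}\bm y_1),\qquad
\bm x_1=\bm M'^{-1}(\bm y_1-\bm P\bm x_2).
\end{equation}
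This takes two products with $\bm M'^{-1}$, two with submatrices of $\bm M$, one with a fixed $D\times D$ matrix, and one addition per row.

First apply \eqref{eq:schur} to $\bm A'_\Q$, viewed as a binary matrix acting on the coefficients of $1,z,\dots,z^{\lambda-1}$. Keep the equations for the coefficients of $z^t$ with $W\le t<\lambda-W$, and keep their pivots under the matching of Lemma~\ref{le:isolate}. These pivots have index less than $\lambda-W$, so their columns are not affected by reduction modulo the trinomial. The submatrix is thus triangular by Lemma~\ref{le:zigzag}. Here $D\le2\nu W$, so a system with matrix $\bm A'_\Q$ is solved with $O(E\lambda+\nu^2W^2)=O(\nu\lambda)$ XORs.

Next apply \eqref{eq:schur} over $\LL$ to
\[
\bm M=\begin{bmatrix}\bm A_\Q&\bm V^{\mathsf T}\\ \bm X\tilde{\bm V}&\bm I_\rho\end{bmatrix},\qquad \bm M'=\bm A'_\Q,\qquad D<K+\rho .
\]
The matrix $\bm M$ is invertible by Lemma~\ref{le:patch}. Solving it with right-hand side $(\bm y,\bm 0)$ solves $(\bm A_\Q+\bm V^{\mathsf T}\bm X\tilde{\bm V})\bm x=\bm y$. The sparse matrices have $O(\nu)$ monomial entries and cost $O(\nu\lambda)$ XORs. Since $K\le\rho=O(\nu^{11/24})$, the dense ones cost $O(\rho^2\lambda\log^2\lambda)=O(\nu\lambda)$ XORs.

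Finally, $\bm y$ is computed from the known packets by adding $3qb$ shifted field elements. This takes at most $3qb(\lambda+W)\le(3q+3)\ell$ XORs. Since $\nu\lambda=O(s\ell)$, the completion costs $(3q+O(s))\ell$ XORs. This completes the proof of Theorem~\ref{th:poly}.

\section{Numerical Results}

The table below evaluates \eqref{eq:main} per source symbol, with the bounds rounded outward. The first two parameter sets are taken from \cite{SGR}.
\begin{center}
\begin{tabular}{rrcc}
\hline
$K$ & $q$ & Lower bound on $\chi/q$ & Upper bound on $\chi/q$\\
\hline
$9$ & $6$ & $1.50$ & $3.07$\\
$201$ & $134$ & $2.44$ & $3.07$\\
$1000$ & $500$ & $2.98$ & $4.13$\\
$1000$ & $950$ & $2.00$ & $2.12$\\
\hline
\end{tabular}
\end{center}
For comparison, the Berlekamp--Massey count used in \cite{SGR} amounts to $99$ additions and about $100$ multiplications per source symbol for a $(201,134)$ code. That count holds for scalar codes, whereas our upper bounds are limits as the packet length grows. The table describes what is possible in principle, and we make no claim about performance at practical packet lengths.

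\section{Conclusion}

We showed that, for long packets and $q,s\ge2$, the optimal costs of MDS encoding and erasure decoding coincide, and that neither large alphabets nor nonlinear gates reduce them. The common cost is asymptotically $K+q$ at high and low rates, and within a factor $11/8+o(1)$ of this value at all rates. When $\log K\ll\mu\ll K$, restricting the packet length to $O(K^{17})$ raises the cost of systematic encoding and of decoding to $2K+q$, asymptotically. The exact constant at a fixed rate remains open. By Theorem~\ref{th:equal}, it is now a question about matchings in bipartite graphs.

\begin{thebibliography}{99}
\bibitem{Lee} K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
\bibitem{Li} S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``A unified coding framework for distributed computing with straggling servers,'' arXiv:1609.01690, 2016.
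\bibitem{SGR} A.~Severinson, A.~Graell i Amat, and E.~Rosnes, ``Block-diagonal and LT codes for distributed computing with straggling servers,'' arXiv:1712.08230, 2017.
\bibitem{Lin} S.-J. Lin, T.~Y. Al-Naffouri, Y.~S. Han, and W.-H. Chung, ``Novel polynomial basis with fast Fourier transform and its application to Reed--Solomon erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016.
\bibitem{YuRS} L.~Yu, S.-J. Lin, H.~Hou, and Z.~Li, ``Reed--Solomon coding algorithms based on Reed--Muller transform for any number of parities,'' \emph{IEEE Trans. Comput.}, 2023.
\bibitem{YuVariant} L.~Yu, Y.~S. Han, J.~Yuan, and Z.~Zhang, ``Variant codes based on a special polynomial ring and their fast computations,'' arXiv:2310.08271, 2023.
\bibitem{AlonLuby} N.~Alon and M.~Luby, ``A linear time erasure-resilient code with nearly optimal recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
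\bibitem{PSU} H.~D. Pfister, I.~Sason, and R.~Urbanke, ``Capacity-achieving ensembles for the binary erasure channel with bounded complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.
\bibitem{Obata} N.~Obata, Y.-Y. Jian, K.~Kasai, and H.~D. Pfister, ``Spatially-coupled multi-edge type LDPC codes with bounded degrees that achieve capacity on the BEC under BP decoding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.
\bibitem{SungGong} C.~W. Sung and X.~Gong, ``A ZigZag-decodable code with the MDS property for distributed storage systems,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.
\bibitem{Das} A.~B. Das, A.~Ramamoorthy, and N.~Vaswani, ``Efficient and robust distributed matrix computations via convolutional coding,'' arXiv:1907.08064, 2019.
\bibitem{Plank} J.~S. Plank, ``XOR's, lower bounds and MDS codes for storage,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2011.
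\bibitem{Valiant} L.~G. Valiant, ``Graph-theoretic properties in computational complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~13, 1976.
\bibitem{LevValiant} G.~Lev and L.~G. Valiant, ``Size bounds for superconcentrators,'' \emph{Theoret. Comput. Sci.}, vol.~22, 1983.
\bibitem{YuanLi} Y.~Li, ``Secret sharing on superconcentrator,'' arXiv:2302.04482, 2023.
\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{BLS} C.~Bordenave, M.~Lelarge, and J.~Salez, ``Matchings on infinite graphs,'' \emph{Probab. Theory Related Fields}, vol.~157, 2013.
\bibitem{vanLint} J.~H. van Lint, \emph{Introduction to Coding Theory}, 3rd~ed. Springer, 1999.
\bibitem{Schonhage} A.~Sch\"onhage, ``Schnelle Multiplikation von Polynomen \"uber K\"orpern der Charakteristik 2,'' \emph{Acta Informatica}, vol.~7, 1977.
\bibitem{MacKay} D.~J.~C. MacKay, ``Good error-correcting codes based on very sparse matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.
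\bibitem{Forney} G.~D. Forney, Jr., ``Codes on graphs: Normal realizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.
\bibitem{Postnikov} A.~Postnikov, ``Total positivity, Grassmannians, and networks,'' arXiv:math/0609764, 2006.
\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.
\end{thebibliography}

\end{document}
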